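# Strategic Proxy Voting in Any Dimension: Near-Optimal Outcomes from Many Opposed Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic proxy voting, followers hand their votes to the nearest proxy, and proxies choose their declared positions so as to draw the outcome toward their own peaks. Bielous and Meir showed that on the line such manipulation can lead to the median of the whole population. We prove an approximate counterpart for every dimension $d$ and every electorate, with the geometric median as the target. We assume that proxies are myopic, have quadratic losses, and *$r$-surround* the policy space. This holds, for example, if the space is a polytope and each vertex is the peak of $r$ proxies.

Under a smoothed weighted median, with a small inertia in delegation, best responses in random order make the time-averaged social cost nearly optimal once $r$ is large. Under an incremental weighted median, every sequence of coarse correlated equilibria has time-averaged excess cost $O(r^{-2/(d+2)})$, whatever the proxies know about the followers. This exponent is tight for every $d\ge2$. In contrast, the unsmoothed weighted median and the weighted mean have equilibria whose error does not shrink with $r$.

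**Keywords:** Computational Social Choice · Proxy Voting · Strategic Voting · Geometric Median

## 1 Introduction

Delegation is a common remedy for low participation. A voter who does not wish to form a detailed opinion names a proxy, and the proxies vote with the weight that they have collected. When proxies are truthful and are sampled from the population, this often improves accuracy [Cohensius et al., 2017]. However, those who volunteer as proxies may be far from typical, and they may misstate their positions.

Bielous and Meir [2023] found that the second problem can cure the first. On the line, proxies from opposite sides undercut each other, and under suitable restrictions on their moves the weighted median converges to the true median. Their analysis rests on the fact that the proxy nearest to the median voter wins. They leave higher dimensions and other voting rules open.

There are two reasons to expect a negative answer. First, in several dimensions there is typically no Condorcet winner [Plott, 1967], and successive majority improvements can lead anywhere [McKelvey, 1976]. Second, adding proxies need not help. A proxy who cares only about the outcome has no use for votes as such, and taking followers from an ally may hurt it. Thus a large group of followers might stay badly represented while many proxies stand idle.

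We show that this does happen under the weighted mean, and that two natural versions of the weighted geometric median prevent it. Under a geometric median, every vote pulls with a unit force. Therefore, a proxy who moves to $y$ can only increase the pull of the votes it attracts *in the direction of $y$*. If the proxies are sufficiently opposed, then some of them want that increase. Moreover, the same quantity, evaluated at the followers' positions, bounds how far the outcome is from optimal. Competition drives it toward zero.

### 1.1 Related Work

The closest work is that of Bielous and Meir [2023], which builds on Cohensius et al. [2017] and on the candidacy games of Sabato et al. [2017]. Anshelevich et al. [2021] let a planner place proxies on the line.

Two policy-motivated candidates converge to a Condorcet winner under suitable conditions [Calvert, 1985], but in more than two dimensions pure equilibria exist only in exceptional cases [Duggan and Fey, 2005]. When the outcome is a vote-weighted mean, parties have incentives to announce radical platforms [Ortuño-Ortín, 1997]. For candidates who maximize *votes*, it is known that many competitors spread out like the electorate [Osborne and Pitchik, 1986; Núñez and Scarsini, 2016; Frongillo et al., 2026]. There, every unserved group is profitable by definition. We know of no earlier bound with vanishing error for purely policy-motivated proxies and general multidimensional electorates.

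With full participation, moving a status quo along the voters' average unit direction goes back to Hylland and Zeckhauser [1979]; see also Benjamin et al. [2013]. Garg et al. [2019] prove that such local voting converges to the geometric median. Our incremental rule is a delegated version of these procedures. El-Mhamdi et al. [2023] show that the geometric median can respond to a change in pull in a very different direction, an effect that Section 4 has to accommodate.

We borrow several techniques. Lemma 1 is weak duality for the Fermat–Weber problem [Kuhn, 1967]. Averaging over fixed deviations is standard in the study of the price of anarchy [Roughgarden, 2015], and Goemans et al. [2005] evaluate random best-response walks that need not converge. Lemma 4 was suggested by the identity of Sibson [1980] for Voronoi cells under a uniform density.

### 1.2 Contribution and Paper Structure

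Our positive results concern myopic proxies with quadratic losses who $r$-surround the policy space. They assume nothing about the distribution of followers within it.

- If no position offers a large gain in pull, then a balanced outcome is nearly optimal. [Section 3]
- Under a smoothed weighted median with follower inertia, random-order best responses are nearly optimal on average when $r$ is large. This holds from any initial state, as soon as there have been as many steps as proxies. [Section 4]
- Without smoothing, or under the weighted mean, there are pure equilibria whose error does not shrink with $r$. [Section 4]
- Under an incremental weighted median, coarse equilibria have average excess cost $O(r^{-2/(d+2)})$ under any information structure. For $d\ge2$, the average distance from a follower to her proxy is $O(r^{-1/(d+2)})$. Both exponents are tight. [Section 5]

For both rules we also give dimension-free bounds in terms of the best placement of $k$ proxies by a planner.

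On the line, Bielous and Meir need only one proxy on each side of the median. Our condition is stronger, and our guarantees concern averages over time. We do not claim that the declared positions converge.

## 2 Model and Preliminaries

**Model.** The policy space $\Omega\subset\mathbb R^d$ is compact and convex, and contains a ball of radius $\theta>0$. The followers form a probability measure $\mu$ on $\Omega$, which includes the case of a finite electorate. We identify a follower with her position $q$.

There are $m$ proxies. Proxy $j$ has a peak $p_j\in\mathbb R^d$ and utility $u_j(x)=-|x-p_j|^2$, where $|\cdot|$ is the Euclidean norm. As in Sabato et al. [2017], proxies have no weight of their own. We scale distances so that $\Omega\cup\{p_1,\dots,p_m\}$ has diameter at most $1$.

Fix a precision $\tau\in(0,1]$. Each proxy declares a position $s_j$ in a closed set $X\subseteq\Omega$, such that every $z\in\Omega$ is within $\tau$ of a nearest point $\bar z\in X$. Thus $X$ may be all of $\Omega$ or a finite grid.

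**Delegation.** A *state* consists of the declared positions and an assignment of followers to proxies. We write $s(q)$ for the position of the proxy of $q$, and $w_j$ for the mass assigned to $j$. Under *Tullock delegation*, each follower selects the nearest declared position, with lexicographic tie-breaking. The *delegation distance* of a state is
$$\Phi=\int|q-s(q)|\,d\mu(q).$$
We denote by $Q_k$ the minimum of $\int\min_i|q-z_i|\,d\mu$ over $z_1,\dots,z_k\in\Omega$. This is the least delegation distance that a planner can achieve with $k$ proxies.

**Evaluation.** The social cost of $x$ is $SC(x)=\int|q-x|\,d\mu$. It is minimized by a geometric median $g\in\Omega$. The *excess cost* of $x$ is $\Delta(x)=SC(x)-SC(g)$.

**Opposed proxies.** Let $r\ge1$. The proxies *$r$-surround* $\Omega$ if every $y\in\Omega$ can be written as
$$y=\sum_j\lambda_jp_j,\qquad \sum_j\lambda_j=1,\qquad 0\le\lambda_j\le 1/r. \tag{1}$$
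In other words, $\Omega$ lies in a zonoid-trimmed hull of the peaks [Koshevoy and Mosler, 1997].

*Example 1.* Let $\Omega$ be the simplex of divisions of a budget among $d+1$ causes. Suppose that each cause has at least $r$ proxies who want it to receive everything. Then the proxies $r$-surround $\Omega$, however unequal the camps are. If all followers are near the center, slightly closer to one vertex, then truthful proxies at that vertex receive all the weight. So without manipulation, the error does not shrink with $r$.

**Voting rules.** Let $\psi(z)=z/\max\{|z|,\tau\}$. The *pull* of a state at $x$ is
$$P(x)=\sum_jw_j\,\psi(s_j-x)=\int\psi(s(q)-x)\,d\mu(q).$$
The function $\psi$ is $(1/\tau)$-Lipschitz. It is the gradient of the convex Huber function $H$, which equals $|z|^2/(2\tau)$ for $|z|\le\tau$ and $|z|-\tau/2$ otherwise. We study two rules, both of which use only declared positions and weights.

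The *smoothed weighted median* (SWM) fixes a reference point $x_0\in\Omega$ and selects the minimizer $o$ of
$$F(x)=\sum_jw_jH(s_j-x)+\frac\tau2|x-x_0|^2.$$
On $\Omega$, this objective is within $\tau/2$ of $\sum_jw_j|s_j-x|$, which defines the exact weighted geometric median. The outcome satisfies
$$P(o)=\tau(o-x_0). \tag{2}$$
Hence $o$ is a convex combination of $x_0$ and the $s_j$, and lies in $\Omega$.

The *incremental weighted median* (IWM) maintains a status quo $o\in\Omega$, and replaces it in each round by $o+\tau P(o)$. That is, each proxy moves the status quo by at most $\tau$ toward its declared position, and the results are averaged by weight. The new status quo again lies in $\Omega$.

## 3 The Value of a Manipulation

Throughout this section, fix a point $o\in\Omega$. Given a state, let $v_q=\psi(s(q)-o)$ be the pull exerted on behalf of $q$, and define
$$B_q(y)=|y-o|-\langle y-o,v_q\rangle,\qquad b_q=B_q(q),\qquad \Gamma=\int b_q\,d\mu .$$
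The function $B_q$ is convex, and $0\le B_q(y)\le2|y-o|$. The number $b_q$ measures how far the vote of $q$ is misdirected.

**Lemma 1.** $\Delta(o)\le\Gamma+\langle g-o,P(o)\rangle$.

*Proof.* Since $|v_q|\le1$, we have $|q-g|\ge\langle q-g,v_q\rangle=|q-o|-b_q-\langle g-o,v_q\rangle$. Integrate over $q$. ∎

Next, imagine that a newcomer declares $y\in X$ while all proxies stay in place. Let
$$C(y)=\{q:\ |q-y|+\tau<|q-s(q)|\}$$
be the followers for whom $y$ is clearly closer. The *value* of $y$ is
$$V(y)=\int_{C(y)}B_q(y)\,d\mu\quad\text{if }|y-o|\ge\tau,\qquad V(y)=0\quad\text{otherwise.}$$
If the newcomer attracts a set $A\supseteq C(y)$, then the pull at $o$ changes by $G(y)=\int_A(\psi(y-o)-v_q)\,d\mu$. When $|y-o|\ge\tau$, the vector $\psi(y-o)$ is the unit vector toward $y$, so
$$\langle y-o,G(y)\rangle=\int_AB_q(y)\,d\mu\ \ge\ V(y). \tag{3}$$
Every attracted follower contributes a nonnegative amount, whichever proxy she leaves. This is the property of the median on which our results depend.

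The next lemma shows that a misdirected vote gives value to a whole neighborhood of the follower.

**Lemma 2.** Suppose $b_q\ge8\tau$, and let $\ell_q=\sqrt{b_q|q-o|/2}$. Then $b_q/2\le\ell_q\le|q-o|$. Moreover, if $z\in\Omega$ and $|z-q|\le\ell_q/4$, then $y=\bar z$ satisfies
$$q\in C(y),\qquad B_q(y)\ge b_q/2,\qquad |y-o|\ge\tau.$$

*Proof.* Write $b=b_q$, $\ell=\ell_q$ and $R=|q-o|$. The bounds on $\ell$ follow from $b\le2R$. In particular $\ell\ge4\tau$.

Let $e=(q-o)/R$. The gradient of $B_q$ at $q$ is $e-v_q$, and
$$|e-v_q|^2\le2(1-\langle e,v_q\rangle)=2b/R=(b/\ell)^2.$$
By convexity, every point $x$ satisfies
$$B_q(x)\ge b\,(1-|x-q|/\ell). \tag{4}$$
The definition of $\psi$ gives $B_q(s(q))\le\tau/4\le b/32$, so (4) implies $|s(q)-q|\ge31\ell/32$.

On the other hand, $|y-q|\le\ell/4+\tau\le\ell/2$. Thus $|y-q|+\tau\le3\ell/4$, which gives $q\in C(y)$. By (4) we get $B_q(y)\ge b/2$. Finally, $|y-o|\ge B_q(y)/2\ge2\tau$. ∎

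We can now convert a bound on values into a bound on misrepresentation.

**Lemma 3.** Let the state and the electorate be random, and suppose that $\mathbb E\,V(y)\le\delta$ for every $y\in X$.

- (a) $\mathbb E\,\Gamma\le8\tau+256\,(\delta/32)^{2/(d+2)}$.
- (b) If $\mu$ is not random, then $\mathbb E\,\Gamma\le8\tau+8Q_k+2k\delta$ for every $k\ge1$.
- (c) If $d\ge2$, then $\mathbb E\,\Phi\le(24/\theta)\,(\tau+\delta^{1/(d+2)})$.

*Proof.* (a) For $i\ge0$, let $R_i=2^{-i}$ and $K_i=\{x\in\Omega:|x-o|\le R_i\}$. Draw $i$ with probability $(1-2^{-1/2})R_i^{1/2}$, which is at least $R_i^{d/2}/4$. Then draw $z$ uniformly from $K_i$. As $z$ is independent of the state and of $\mu$, we have $\mathbb E\,V(\bar z)\le\delta$.

Consider $q$ with $b_q\ge8\tau$, and take $i$ such that $R_i/2<|q-o|\le R_i$. Put $\alpha=\ell_q/(8R_i)\le1$. The set $q+\alpha(K_i-q)$ lies in $K_i$ by convexity, and all its points are within $\ell_q/4$ of $q$. It occupies a fraction $\alpha^d$ of $K_i$, and $\alpha^2\ge b_q/(256R_i)$. Hence
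$$\Pr\big[\,|z-q|\le\ell_q/4\,\big]\ge\tfrac14\,(b_q/256)^{d/2}.$$
On this event, $q$ contributes at least $b_q/2$ to $V(\bar z)$ by Lemma 2. All contributions are nonnegative, so
$$\delta\ge32\ \mathbb E\int_{b_q\ge8\tau}(b_q/256)^{(d+2)/2}\,d\mu.$$
Apply Jensen's inequality. The remaining followers add at most $8\tau$ to $\Gamma$.

(b) Let $z_1,\dots,z_k$ attain $Q_k$, and consider $q$ with $b_q\ge8\tau$. If some $z_i$ is within $\ell_q/4$ of $q$, then $q$ contributes at least $b_q/2$ to $V(\bar z_i)$. Otherwise $b_q\le2\ell_q<8\min_i|q-z_i|$. Therefore $\Gamma\le8\tau+8Q_k+2\sum_iV(\bar z_i)$.

(c) Let $D_q=|q-s(q)|$ and $h_q=\theta D_q/24$, and consider $q$ with $h_q\ge\tau$. Let $L$ be a line through $o$ and $s(q)$. The set $q+(D_q/4)(\Omega-q)$ lies in $\Omega$, within $D_q/4$ of $q$, and contains a ball of radius $6h_q$. Since $d\ge2$, we may shift the center of that ball by $4h_q$ perpendicularly away from $L$. This gives a ball of radius $2h_q$ inside it, at distance at least $2h_q$ from $L$.

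For $z$ in the smaller ball, $y=\bar z$ is at distance at least $h_q\ge\tau$ from $L$, and hence from $o$. Also $|y-q|+\tau\le D_q/4+2h_q<D_q$, so $q\in C(y)$. As $v_q$ is parallel to $L$,
$$B_q(y)\ge|y-o|-\sqrt{|y-o|^2-h_q^2}\ge h_q^2/2.$$
A uniform point of $\Omega$ falls in the smaller ball with probability at least $(2h_q)^d$. Hence $\delta\ge\mathbb E\int_{h_q\ge\tau}h_q^{d+2}\,d\mu$, and Jensen's inequality gives $\mathbb E\int h_q\,d\mu\le\tau+\delta^{1/(d+2)}$. ∎

## 4 Manipulations for Near-Optimal Outcomes

### 4.1 Dynamics

As in Bielous and Meir [2023], proxies have complete information and move one at a time. The outcome $o^t$ after $t$ steps is the SWM of the current state. The initial state is arbitrary.

**Turns.** In each step a proxy is activated uniformly at random, independently of the past. It either stays, in which case nothing changes, or moves to some $y\in X$.

**Inertia.** Fix $\eta\in(0,\tau]$. When $j$ moves to $y$, its former followers select a nearest proxy. Any other follower $q$ switches to $j$ exactly when $|q-y|+\eta<|q-s(q)|$.

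Inertia rules out the ever smaller undercuts that prevent convergence already on the line [Bielous and Meir, 2023, Example 3]. It also covers their discrete setting. Indeed, if the followers and $X$ lie on a lattice $h\mathbb Z^d$, then unequal distances differ by at least $h^2/2$. So for $\eta<h^2/2$, a follower switches exactly when the mover is strictly closer.

**Policies.** A *half-best response* is a choice whose gain in utility is at least half the supremum of the available gains. Staying is always available. Every best response is half-best, and we impose no monotonicity on the moves.

**Theorem 1.** Suppose that the proxies $r$-surround $\Omega$ and play half-best responses in the above dynamics. Let $T\ge m$, and let $t$ be uniform in $\{0,\dots,T-1\}$.

- (a) If $r\ge1/(\eta\tau^{d+5})$, then $\mathbb E\,\Delta(o^t)\le265\,\tau$.
- (b) If $r\ge k^2/(\eta\tau^5)$, then $\mathbb E\,\Delta(o^t)\le8Q_k+31\,\tau$.
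- (c) If $d\ge2$ and $r\ge1/(\eta\tau^{2d+7})$, then $\mathbb E\,\Phi^t\le72\,\tau/\theta$.

For instance, $\eta=\tau=r^{-1/(d+6)}$ gives an average excess cost of at most $265\,r^{-1/(d+6)}$.

*Proof.* We show that a valuable position forces the proxies to attract many followers, and that inertia limits how often this can happen.

*Sensitivity of the outcome.* The objective $F$ is $\tau$-strongly convex, and its gradient is $(2/\tau)$-Lipschitz. Consider two states with objectives $F,F'$, pulls $P,P'$ and outcomes $o,o'$. Then $\nabla F'(o')=0$, and $\nabla F'(o)=P(o)-P'(o)$ by (2). Hence
$$\tau|o'-o|\ \le\ |P'(o)-P(o)|\ \le\ \frac2\tau|o'-o|. \tag{5}$$
If $s(q)$ differs between the states on a mass $a$ of followers, then $|o'-o|\le2a/\tau$. Each $u_j$ is $2$-Lipschitz on $\Omega$, so the utilities differ by at most $4a/\tau$.

*Valuable positions force followers to switch.* Fix the history up to time $t$, and write $o=o^t$. Let $a_j$ be the expected mass that $j$ takes from other proxies if it is activated next, and let $A_t=\sum_ja_j$. The expected gain of $j$ is at most $4(a_j+w_j)/\tau$. Since its response is half-best, no move gains more than $8(a_j+w_j)/\tau$.

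Take $y\in X$, and let $o^y\in\Omega$ be the outcome if a newcomer declares $y$ and followers switch by the inertia rule. As $\eta\le\tau$, the newcomer attracts all of $C(y)$. By (3) and (5),
$$|o^y-o|\ge\tau V(y)/2.$$
If $j$ itself moves to $y$, the result differs from the newcomer's state only on the former followers of $j$. Therefore
$$u_j(o^y)-u_j(o)\le\frac{8(a_j+w_j)}\tau+\frac{4w_j}\tau.$$
Now apply (1) to the *new outcome*, writing $o^y=\sum_j\lambda_jp_j$. Expanding the squares gives
$$|o^y-o|^2=\sum_j\lambda_j\big(u_j(o^y)-u_j(o)\big)\le\frac{8A_t+12}{\tau r}.$$
It follows that every $y\in X$ satisfies
$$V(y)\le\delta_t:=\sqrt{\frac{32A_t+48}{\tau^3r}}.$$

*Few followers switch on average.* When $j$ moves, its former followers add at most $w_j$ to $\Phi$. Each follower it takes from others gets closer to her proxy by at least $\eta$. Thus, given the history,
$$\mathbb E[\Phi^{t+1}-\Phi^t]\le\frac1m\sum_j(w_j-\eta a_j)=\frac{1-\eta A_t}m.$$
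Sum over $t<T$ and use $0\le\Phi\le1$. For uniform $t$ we get $\eta\,\mathbb EA_t\le1+m/T\le2$. Hence $\mathbb E\,\delta_t^2\le112/(\tau^3\eta r)$, and
$$\mathbb E\,\delta_t\le\delta:=\frac{11}{\sqrt{\tau^3\eta r}}.$$

*Conclusion.* Apply Lemma 3 to each realized state, with the bound $\delta_t$. Its conclusions are concave and increasing in $\delta_t$, so they hold in expectation with $\delta$. By Lemma 1 and (2), we have $\Delta(o)\le\Gamma+\tau$ in every state. The three hypotheses give $\delta\le11\tau^{(d+2)/2}$, $\delta\le11\tau/k$ and $\delta\le11\tau^{d+2}$, respectively. Substituting proves the three claims. ∎

*Remark 1.* A pure Nash equilibrium is a constant dynamics, so it satisfies the same bounds. Also, the proof uses the incentives of an $r$-surrounding set of proxies only, and any other proxies may act arbitrarily. The latter is true of Theorem 2 as well.

### 4.2 The Role of the Voting Rule

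The smoothing in Theorem 1 can be arbitrarily small, but it cannot be dropped. The next two examples use Tullock delegation with $X=\Omega$, and are stated before rescaling.

*Example 2 (exact weighted geometric median).* In the plane, put three followers at the origin and six at the points $5^i(-3,\pm4)$, for $i=0,1,2$. Let the proxies occupy the origin and the six points $5^i(0,\pm4)$, with at least two at each. Their peaks are arbitrary.

Each outer follower delegates horizontally, over a distance $3\cdot5^i$. The six closed balls with these centers and radii are disjoint. So a unilateral move changes $s(q)$ for at most one follower, who is an outer one. The same is true with inertia.

The unit vectors from the origin to the six outer delegated positions sum to zero. After the move, their sum has norm at most $2$, which is less than the weight $3$ at the origin. Hence the origin remains the unique weighted geometric median, and the state is a pure Nash equilibrium for every $m\ge14$.

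However, the unit vectors toward the outer followers themselves sum to $(-18/5,0)$. Since $18/5>3$, the origin is not optimal.

The mean responds to every change in the weighted average, yet it fails too, because nothing like (3) prevents cancellation.

*Example 3 (weighted mean).* Let $\Omega=[-1,1]$, with $r\ge2$ proxies whose peak is $-1$ and $r$ whose peak is $1$. Let the followers have density $\frac12+\frac14\big(x-\frac14\operatorname{sign}x\big)$. By Lemma 4 in Appendix A with $d=1$, no unilateral move from the truthful state changes the weighted mean. So truth is a pure Nash equilibrium for every $r\ge2$. Its outcome is $1/8$, whereas the followers' mean is $5/48$.

## 5 Partial Information

Best responses require detailed knowledge of followers who, by assumption, do not state their positions. Under IWM we can dispense with this knowledge, and also with turns and inertia.

### 5.1 Model

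The electorate $\mu$ is drawn once from an arbitrary distribution, and $o^0\in\Omega$ is arbitrary. In round $t$ the proxies see $o^t$ and declare positions $s^t$ simultaneously. Followers use Tullock delegation, and $o^{t+1}=o^t+\tau P(o^t)$. Proxies are myopic, in that they evaluate a declaration by $u_j(o^{t+1})$.

Let $P^{j,y}$ be the pull if $j$ declares $y$ instead of $s_j$. A joint distribution of $(\mu,s)$ is an *$\varepsilon$-coarse equilibrium at $o$* if, for every proxy $j$ and every $y\in X$,
$$\mathbb E\Big[u_j\big(o+\tau P^{j,y}(o)\big)-u_j\big(o+\tau P(o)\big)\Big]\le2\tau\varepsilon.$$
The factor $2\tau$ is the most that one round can change a utility.

This only requires that no proxy expects much regret relative to a fixed position. With $\varepsilon=0$ it includes the mixed Nash and correlated equilibria of the round. It also includes the Bayesian equilibria of the round under any private signals about $\mu$.

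### 5.2 Outcomes under Partial Information

**Theorem 2.** Suppose that the proxies $r$-surround $\Omega$, and that $\tau,\varepsilon\le1/r$. Suppose that in every round, conditionally on $o^t$, the pair $(\mu,s^t)$ is an $\varepsilon$-coarse equilibrium at $o^t$. Let $T\ge r/\tau$, and let $t$ be uniform in $\{0,\dots,T-1\}$.

- (a) $\mathbb E\,\Delta(o^t)\le265\,r^{-2/(d+2)}$.
- (b) If $\mu$ is not random, then $\mathbb E\,\Delta(o^t)\le8Q_k+16k/r$ for every $k\ge1$.
- (c) If $d\ge2$, then $\mathbb E\,\Phi\le(60/\theta)\,r^{-1/(d+2)}$ in every round.

*Proof.* Condition on $o^t=o$, and fix $y\in X$ with $|y-o|\ge\tau$. All pulls below are evaluated at $o$. They have norm at most $1$, so the gain of $j$ from declaring $y$ is
$$2\tau\langle p_j-o,P^{j,y}-P\rangle-\tau^2\big(|P^{j,y}|^2-|P|^2\big)\ \ge\ 2\tau\langle p_j-o,P^{j,y}-P\rangle-\tau^2.$$
Moving $j$ to $y$ and adding a newcomer at $y$ have the same effect on the followers of other proxies. Hence $|P^{j,y}-P-G(y)|\le2w_j$. The equilibrium condition now gives
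$$\mathbb E\langle p_j-o,G(y)\rangle\le\varepsilon+\tau/2+2\,\mathbb Ew_j.$$
Write $y=\sum_j\lambda_jp_j$ as in (1), and average these inequalities with weights $\lambda_j$. Since $\sum_j\lambda_jw_j\le1/r$, we get from (3) that
$$\mathbb E\,V(y)\le\mathbb E\langle y-o,G(y)\rangle\le\varepsilon+\frac\tau2+\frac2r\le\frac7{2r}.$$
All other positions have value $0$. So Lemma 3 applies in every round with $\delta=7/(2r)$, which proves (c).

Let $P^t$ be the pull at $o^t$ in round $t$. In every realization,
$$|o^{t+1}-g|^2\le|o^t-g|^2-2\tau\langle g-o^t,P^t\rangle+\tau^2.$$
Summing over the rounds gives
$$\frac1T\sum_{t<T}\langle g-o^t,P^t\rangle\le\frac1{2\tau T}+\frac\tau2\le\frac1r.$$
By Lemma 1, $\mathbb E\,\Delta(o^t)\le\mathbb E\,\Gamma^t+1/r$. Parts (a) and (b) follow from the corresponding parts of Lemma 3. ∎

Since $\Delta$ is convex, the bounds (a) and (b) also hold for the average of $o^0,\dots,o^{T-1}$. Part (c) has no analogue on the line, where all proxies may gather at the median. In higher dimensions, even proxies with extreme peaks end up representing almost every follower closely.

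The hypothesis of Theorem 2 can be met by learning from outcomes alone. Let $X$ be finite, with $K\ge2$ points. Replace each round by $L$ polls at the same status quo. After each poll, announce only the outcome that it would produce. Then make one uniformly random poll binding.

**Corollary 1.** Suppose that the proxies $r$-surround $\Omega$, that $\tau\le1/r$ and $T\ge r/\tau$, and that $L\ge8r^2K\ln K$. If every proxy runs the Exp3 algorithm afresh on the polls of each round, then the conclusions of Theorem 2 hold.

*Proof.* From an announced outcome $o'$, proxy $j$ can compute $(u_j(o')-u_j(o))/(2\tau)\in[-1,1]$. For payoffs in an interval of length $1$, even if chosen adaptively, Exp3 has expected regret at most $\sqrt{2LK\ln K}$ against each fixed action [Bubeck and Cesa-Bianchi, 2012, Theorem 3.1]. So the binding poll is an $\varepsilon$-coarse equilibrium with $\varepsilon=2\sqrt{2K\ln K/L}\le1/r$. ∎

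*Remark 2 (strategic followers).* To first order in $\tau$, a myopic follower $q$ does best by selecting a proxy that maximizes $\langle q-o,\psi(s_j-o)\rangle$. Parts (a) and (b) of Theorem 2 also hold under this delegation model, with lexicographic tie-breaking. Let $C(y)$ be the followers who strictly prefer $y$ in this sense. Only the claim $q\in C(y)$ in Lemma 2 needs a new proof.

Let $b'$ and $\ell'$ be the values of $b_q$ and $\ell_q$ when $v_q$ is replaced by $\psi(y-o)$. If $b'>0$, then (4) for this replacement, at $x=y$, gives $\ell'\le|y-q|\le\ell_q/2$. In either case $b'\le b_q/4$, so $q$ strictly prefers $y$.

### 5.3 The Rate Is Tight

**Theorem 3.** For every $d\ge2$ there are a polytope $\Omega\subset\mathbb R^d$ and a constant $c_d>0$ with the following property. For all large integers $r$ and all small $\tau$, there are an electorate, a finite set of proxies that $r$-surround $\Omega$, and a $0$-coarse equilibrium at a point $o$, with $X=\Omega$, in which with probability one
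$$P(o)=0,\qquad \Delta(o)\ge c_d\,r^{-2/(d+2)},\qquad \Phi\ge c_d\,r^{-1/(d+2)}.$$

Repeating this equilibrium keeps the status quo at $o$ forever. Hence the exponents in Theorem 2(a) and (c) cannot be improved. The proof is in Appendix A. It uses $2d$ camps of $r$ proxies each, together with further proxies whose peak is $o$.

## 6 Conclusions and Future Work

The benefit of manipulation that Bielous and Meir found on the line does not require a median voter. Under the two median rules studied here, enough myopic proxies with opposed interests bring the average social cost close to the optimum in any dimension. For the incremental rule and coarse equilibria, the worst-case excess cost is $\Theta(r^{-2/(d+2)})$ for every fixed $d\ge2$.

Several questions remain. We do not know the best exponent in Theorem 1, or whether mixed Nash equilibria of the one-shot SWM game are nearly optimal. Our lower bound uses correlation, so Nash equilibria under IWM may do better. It would also be valuable to handle far-sighted proxies, and proxies who surround only the geometric median rather than the whole policy space.

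## A Equilibria with Biased Delegation

We first find a density under which delegation is biased, although no newcomer can change the mean. Let $\kappa=1/(d+3)$, and let $\zeta$ be the function of period $2$ given on $(-1,1)$ by
$$\zeta(x)=1+\tfrac12\,(x-\kappa\operatorname{sign}x).$$
Its values lie in $[1/2,3/2]$. Let $S\subset\mathbb R^d$ be the union of the hyperplanes on which the first coordinate is an odd integer. Let $\pi(q)$ be the point of $S$ nearest to $q$, which is unique for almost every $q$.

**Lemma 4.** For every $d\ge1$ and $y\in\mathbb R^d$,
$$\int_{|q-y|<|q-\pi(q)|}\big(y-\pi(q)\big)\,\zeta(q_1)\,dq=0.$$
Moreover, $\int_{-1}^1(\operatorname{sign}x-x)\,\zeta(x)\,dx=\dfrac d{6(d+3)}>0$.

*Proof.* If $y\in S$, the domain is empty. Otherwise, by translation we may take $y=(2t-1,0)$ with $0<t<1$. The domain then lies in the slab $|q_1|<1$. By symmetry, only the first coordinate of the integral can be nonzero.

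Let $\beta=(d-1)/2$. For $0<x<1$, the point $(x,z)\in\mathbb R\times\mathbb R^{d-1}$ is in the domain exactly when $|z|^2<4(1-t)(t-x)$. There, the first coordinate of $y-\pi(q)$ is $-2(1-t)$. Likewise, $(-x,z)$ is in the domain exactly when $|z|^2<4t(1-t-x)$, and there that coordinate is $2t$. So the integral is a constant multiple of
$$t^{\beta+1}\int_0^{1-t}(1-t-x)^\beta\zeta(-x)\,dx\ -\ (1-t)^{\beta+1}\int_0^t(t-x)^\beta\zeta(x)\,dx.$$
Since $1/(2(\beta+2))=\kappa$, for $0<a<1$ we have
$$\int_0^a(a-x)^\beta\zeta(\pm x)\,dx=\frac{a^{\beta+1}}{\beta+1}\Big(1\pm\kappa\big(a-\tfrac12\big)\Big).$$
Both terms therefore equal $\frac{(t(1-t))^{\beta+1}}{\beta+1}\big(1+\kappa(t-\frac12)\big)$, and they cancel.

The second integral equals $\int_0^1(1-x)(x-\kappa)\,dx=\frac16-\frac\kappa2$. ∎

*Proof of Theorem 3.* We rescale at the end, which only changes constants. Until then assume $\tau\le1$, so that $\psi(x)=x/|x|$ for $|x|\ge1$. The symbols $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

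Let $o=0$, and let $\Omega$ be the convex hull of the $2d$ vertices $\pm8d\,e_i$. Let $W$ and $W'$ be the closed balls of radius $1$ and $2$ around $z_0=(4,4,0,\dots,0)$. Every $x\in W'$ satisfies $3\le|x|\le8$ and $x_1,x_2\ge2$. Thus $W'\subset\Omega$, and $|x_i|\le\sqrt{15/16}\,|x|$ for all $x\in W'$ and all $i$.

*A biased region.* For small $\rho\le1/4$, define
$$\chi(q)=\max\{0,1-|q-z_0|\},\qquad f(q)=\chi(q)\,\zeta(q_1/\rho),\qquad \pi_\rho(q)=\rho\,\pi(q/\rho).$$
Let $A(y)=\{q:|q-y|<|q-\pi_\rho(q)|\}$. We claim that
$$\Big|\int_{A(y)}\big(\psi(y)-\psi(\pi_\rho(q))\big)f(q)\,dq\Big|\le C\rho^{d+2}\quad\text{for all }y, \tag{6}$$
$$\Big|\int\big(\psi(\pi_\rho(q))-\psi(q)\big)f(q)\,dq\Big|\ge c\rho. \tag{7}$$

For (6), note that $A(y)$ lies within $\rho$ of $y$. So it has volume $O(\rho^d)$, and the integral vanishes unless $y\in W'$. For $y\in W'$ and $q\in A(y)$ we have $|y-\pi_\rho(q)|\le2\rho$, and
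$$\chi(q)=\chi(y)+O(\rho),\qquad \psi(y)-\psi(\pi_\rho(q))=D\psi(y)\,(y-\pi_\rho(q))+O(\rho^2).$$
The leading term integrates to zero by Lemma 4, and the rest is $O(\rho^{d+2})$.

For (7), let $\omega$ be the function of period $2$ that equals $(\operatorname{sign}x-x)\zeta(x)$ on $(-1,1)$. The first coordinate of the integral is
$$\rho\int\chi(q)\,\frac{1-q_1^2/|q|^2}{|q|}\ \omega(q_1/\rho)\,dq+O(\rho^2).$$
The factor multiplying $\omega$ is Lipschitz and compactly supported, and has a positive integral. Replacing $\omega$ by its mean therefore changes the expression by $O(\rho^2)$. That mean is positive by Lemma 4, which proves (7).

*Finitely many positions.* Take a finite set $Y\subset\rho S\cap W'$ that is within $\xi\le1/4$ of every point of $\rho S\cap W'$. Let $\pi_Y(q)$ be the point of $Y$ nearest to $q$. For $q\in W$,
$$|q-\pi_\rho(q)|\le|q-\pi_Y(q)|\le|q-\pi_\rho(q)|+\xi,$$
and $\pi_Y(q)\to\pi_\rho(q)$ almost everywhere as $\xi\to0$.

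Within $W$, the set that a newcomer at $y$ attracts from $Y$ differs from $A(y)$ only where $|q-\pi_\rho(q)|\le|q-y|\le|q-\pi_\rho(q)|+\xi$. For fixed $q_1$, this confines $\sum_{i\ge2}(q_i-y_i)^2$ to an interval of length at most $\xi$. So the difference has volume $O(\sqrt\xi)$, uniformly in $y$.

Consequently, for $\xi$ small enough in terms of $\rho$, (6) and (7) hold with $\pi_Y$ and the actual attracted set. Also $\int|q-\pi_Y(q)|f(q)\,dq\ge c\rho$.

*The electorate.* Take the density $f$, and add an atom of mass $a_v\in[1,C]$ at each vertex $v$ of $\Omega$. The vectors $\psi(v)$ are $\pm e_i$, so we can choose these masses to satisfy
$$\sum_va_v\psi(v)=-\int\psi(\pi_Y(q))f(q)\,dq.$$
Let $\mu$ be this measure divided by its total mass, which lies between $1$ and $C$.

*The proxies.* Each vertex is the peak of a camp of $r$ proxies, so the proxies $r$-surround $\Omega$. For each point of $Y$ there is one more proxy, whose peak is $0$ and who declares that point. In each camp a uniformly random member, the *guard*, declares the camp's vertex. The other members declare a fixed point of $Y$.

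The atoms delegate to the guards, and each $q\in W$ delegates to $\pi_Y(q)$. Hence $P(0)=0$ and $\Phi\ge c\rho$. By (7), $|\nabla SC(0)|\ge c\rho$. All followers are at distance more than $4$ from $0$, so $\nabla SC$ is $1$-Lipschitz on the unit ball. One gradient step then shows that
$$\Delta(0)\ge\tfrac12|\nabla SC(0)|^2\ge c\rho^2.$$

*Equilibrium.* Proxies with peak $0$ already obtain their ideal outcome. Suppose that a member of the camp at $v$ deviates to a fixed $y$, and let $P'$ be the resulting pull at $0$. Its gain is at most $2\tau\langle v,P'\rangle$. All points of $Y$ remain occupied, and so do the other vertices. Thus only two things can change: some followers in $W$ switch to $y$, and, if the deviator is the guard, the atom at $v$ delegates to some position $x$.

The second change contributes a positive multiple of $\langle v,\psi(x)-\psi(v)\rangle\le0$ to $\langle v,P'\rangle$. If $y\notin W'$, then no follower in $W$ switches, so the deviation gains nothing.

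If $y\in W'$, then the first change contributes at most $C\rho^{d+2}$ by (6). With probability $1/r$ the deviator is the guard. In that case $x$ lies in $W'$ or is another vertex, so the second change contributes at most $-c$. Hence
$$\mathbb E\langle v,P'\rangle\le C\rho^{d+2}-c/r.$$
This is nonpositive for $\rho=(c/(Cr))^{1/(d+2)}$, which is small when $r$ is large. With this choice we have a $0$-coarse equilibrium with the stated bounds. ∎
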